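# Pseudomonotonicity of Maximal Monotone Operators and Rotundity of Their Domains in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several convergence theorems for variational inequalities require a maximal monotone operator with closed domain to be pseudomonotone in the sense of Brezis and Browder. We determine when this is automatic. For a nonempty closed convex subset $C$ of a Banach space, every maximal monotone operator with domain $C$ is pseudomonotone if and only if the midpoint of any two distinct points of $C$ is interior to $C$ in its closed affine hull. The criterion extends to every convex set which is the domain of a subdifferential, and subdifferentials supply all the counterexamples. Pseudomonotonicity fails only on a relatively nowhere dense set if the domain is closed and convex, but it may fail everywhere if the domain is merely convex. We apply the results to the solvability of variational inequalities on weakly compact convex subsets of a closed convex domain.

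## 1. Introduction

This paper concerns a regularity hypothesis used in algorithms for the generalized variational inequality. Let $E$ be a real Banach space, $T:E\to2^{E^*}$ a maximal monotone operator, and $\Omega\subset E$ a nonempty closed convex set. The problem GVI$(T,\Omega)$ asks for $x\in\Omega$ and $u\in Tx$ with
$$\langle u,y-x\rangle\ge0\quad\forall y\in\Omega.\tag{1.1}$$

In 2007, Ceng et al. [1], following the analysis of Burachik et al. [2], proved the strong convergence of an inexact proximal-type method for (1.1). One of their hypotheses is

$(\mathrm H_2)$ the domain of $T$ is closed, and $T$ is both paramonotone and pseudomonotone.

Pseudomonotonicity is meant here in the sense of Browder [3]; see Definition 2.1. Subdifferentials are always paramonotone, and [1, Remark 2.5] lists some which are pseudomonotone. Nevertheless, $(\mathrm H_2)$ is retained in the application to convex minimization [1, Theorem 4.1]. This suggests a question which we have not found in the literature.

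*Question 1.1.* For which closed convex sets $C$ is every maximal monotone operator, or every subdifferential, with domain $C$ pseudomonotone?

In 1968, Brezis [4] showed that monotone hemicontinuous maps have the pseudomonotonicity property. In 1972, Browder and Hess [5] proved it for everywhere defined maximal monotone operators on reflexive spaces. Voisei [6] and Borwein and Yao [7] studied maximal monotone operators along lines and directions which meet the interior, or relative interior, of the domain. The positive half of our answer uses the same local boundedness argument. Nguyen and Khanh [8] represented the support function of $Tx$ by limits in which the direction of approach may vary, whereas pseudomonotonicity depends on limits along a fixed segment.

On the negative side, the closest result known to us is due to Ernst and Théra [9]. They showed that the Moreau–Rockafellar–Robinson condition is, in a suitable sense, necessary for the calculus of sums of convex functions. Question 1.1 has a further difficulty. The usual counterexamples, such as $-\sqrt t$ at $t=0$, work by making a subdifferential empty. Here the operator must have nonempty values at every point of the prescribed set, and nowhere else.

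We answer Question 1.1 in every Banach space. First, we prove that the sets in question are exactly the rotund ones (Theorem 3.4). Thus a disc has the property, while a square and a half-plane do not. The theorem also covers nonclosed convex sets, provided that they are domains of subdifferentials. Second, we study the size of the set on which pseudomonotonicity fails (Theorem 3.6 and Example 3.8). Third, we show that a closed convex domain is rotund exactly when (1.1) is solvable for all maximal monotone operators with that domain and all nonempty weakly compact convex feasible sets inside it. For an individual operator, $(\mathrm H_2)$ does not give this solvability, even in $\mathbb R^3$ (Section 4).

We use the following notation. The domain and graph of $T$ are $D(T)$ and $G(T)$. The proper convex lower semicontinuous functions on $E$ form the class $\Gamma(E)$, and $f'(x;d)$ is the one-sided directional derivative. For a convex set $C$, we write $\iota_C$ for its indicator function, $N_C=\partial\iota_C$ for its normal cone, and $\operatorname{ri}C$ for its interior relative to its *closed* affine hull. Finally, $t^+=\max\{t,0\}$.

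## 2. Preliminaries

We use freely the following facts about Banach spaces [10, 11]. A monotone operator is locally bounded at interior points of its domain. If $f\in\Gamma(E)$, then $\partial f$ is maximal monotone, and $f$ is finite and continuous near every algebraic interior point of $\operatorname{dom}f$. If moreover $g:E\to\mathbb R$ is convex and continuous, then $\partial(f+g)=\partial f+\partial g$.

*Definition 2.1.* Let $T$ have convex domain $C$. We call $T$ *pseudomonotone at* $x\in C$ if the following holds. Whenever $(x_n,u_n)\in G(T)$, $x_n\to x$ weakly, and $\limsup_n\langle u_n,x_n-x\rangle\le0$, each $w\in C$ admits $u\in Tx$ with
$$\langle u,x-w\rangle\le\liminf_n\langle u_n,x_n-w\rangle.\tag{2.1}$$
The points of $C$ at which this fails form the *exceptional set* $\Sigma(T)$. The operator is *pseudomonotone* if $\Sigma(T)=\varnothing$.

For reflexive $E$ and closed $C$, this is [1, Definition 2.4].

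*Definition 2.2.* For a convex set $C$, put
$$F(C)=\Big\{x\in C:\ \frac{x+w}2\notin\operatorname{ri}C\text{ for some }w\in C\setminus\{x\}\Big\}.\tag{2.2}$$
We call $C$ *rotund* if $F(C)=\varnothing$.

Let $T$ be monotone with convex domain $C$. For $x,w\in C$, write $w_t=x+t(w-x)$ and
$$\tau(x,w)=\inf\{\langle v,w-x\rangle:\ v\in Tw_t,\ 0<t\le1\}.\tag{2.3}$$
By monotonicity, $\langle u,w-x\rangle\le\tau(x,w)$ for $u\in Tx$, and $\langle v_n,w-x\rangle\to\tau(x,w)$ whenever $v_n\in Tw_{t_n}$ and $t_n\downarrow0$. We say that $T$ is *exact at* $(x,w)$ if some $u\in Tx$ satisfies $\langle u,w-x\rangle=\tau(x,w)$.

If $T=\partial f$, then $\tau(x,w)=f'(x;w-x)$. This follows by letting $t\downarrow0$ in
$$\frac{f(w_t)-f(x)}t\le\langle v,w-x\rangle\le\frac{f(w_{2t})-f(w_t)}t,\qquad v\in\partial f(w_t).$$

The next proposition is a form of Minty's classical argument.

**Proposition 2.3.** *A monotone operator $T$ with convex domain $C$ is pseudomonotone at $x\in C$ if and only if it is exact at $(x,w)$ for every $w\in C$.*

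*Proof.* Suppose that $T$ is pseudomonotone at $x$. Take $x_n=w_{1/n}$ and $u_n\in Tx_n$. Then $\langle u_n,x_n-x\rangle\to0$ and $\langle u_n,x_n-w\rangle\to-\tau(x,w)$, so (2.1) gives exactness.

Conversely, let $(x_n,u_n)$ be as in Definition 2.1. For $0<t\le1$ and $v\in Tw_t$, monotonicity gives
$$(1-t)\langle u_n,x_n-x\rangle+t\langle u_n,x_n-w\rangle\ge\langle v,x_n-w_t\rangle\longrightarrow-t\langle v,w-x\rangle.$$
Hence $\liminf_n\langle u_n,x_n-w\rangle\ge-\tau(x,w)$, and exactness gives (2.1). □

**Proposition 2.4** (compare [6, 7]). *Let $T$ be maximal monotone with convex domain $C$, let $x,w\in C$, and let $Y$ be the closed linear span of $C-C$. Then $T$ is exact at $(x,w)$ in either of the following cases:*

(a) *there are $t_n\downarrow0$ and $v_n\in Tw_{t_n}$ with $\sup_n\|v_n|_Y\|<\infty$;*

(b) $(x+w)/2\in\operatorname{ri}C$.

*Proof.* (a) Extend the functionals $v_n|_Y$ to $E$ without increasing their norms, and let $u$ be a weak$^*$ cluster point of the extensions. For $(y,v)\in G(T)$ we have $w_{t_n}-y\in Y$ and $\langle v_n-v,w_{t_n}-y\rangle\ge0$. Hence $\langle u-v,x-y\rangle\ge0$. Maximality gives $u\in Tx$, and $\langle u,w-x\rangle=\tau(x,w)$.

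(b) Put $c=(x+w)/2$. The operator $y\mapsto\{v|_Y:v\in T(c+y)\}$ is monotone on $Y$, and $0$ is interior to its domain. So there are $r,M>0$ such that every $y\in Y$ with $\|y\|\le r$ admits $v\in T(c+y)$ with $\|v|_Y\|\le M$. For such $y$, and for $v_n\in Tw_{t_n}$ with $t_n\downarrow0$, monotonicity yields
$$\langle v_n,y\rangle\le\big(t_n-\tfrac12\big)\langle v_n,w-x\rangle+M(\|w-x\|+r).$$
The right side is bounded, so (a) applies. □

Two further known results will be needed in Section 4 only.

**Proposition 2.5** [12, Theorem 5.10(β)]. *If $T_1,T_2$ are maximal monotone with closed convex domains and $\mathbb R_+(D(T_1)-D(T_2))$ is a closed subspace, then $T_1+T_2$ is maximal monotone.*

**Proposition 2.6** (see [13]). *If the domain of a monotone operator $T$ lies in a nonempty weakly compact convex set $\Omega$, then some $x\in\Omega$ satisfies $\langle v,y-x\rangle\ge0$ for all $(y,v)\in G(T)$. If $T$ is maximal, it therefore has a zero.*

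## 3. Pseudomonotonicity and the shape of the domain

The obstruction can already be seen in the plane. Consider
$$f(a,b)=\Big(\sup_{s>0}\big\{(1+2s)a-s^2-b/s\big\}\Big)^+.\tag{3.1}$$
Its domain is the half-plane $b\ge0$. At $(a,0)$ it has the subgradient $0$ if $a\le0$, and the subgradient $(1+2a,-1/a)$ if $a>0$. Thus $D(\partial f)$ is the closed half-plane. For each $\beta>0$ we have $f(t,\beta t)=0$ for small $t>0$, so every subgradient at the origin has nonpositive first coordinate. But $f'(0;(1,0))=1$, and so $\partial f$ is not pseudomonotone.

This example uses a line supporting the domain along a segment. In infinite dimensions there may be no supporting hyperplane at all. The first lemma provides a substitute.

**Lemma 3.1.** *Let $Q$ be closed and convex with $0\in Q\setminus\operatorname{ri}Q$, and put $K=\mathbb R_+Q$. There are $a_1,a_2,\ldots\in E^*$ with $\sup_Qa_k\le8^{-k}$ such that the function*
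$$z\longmapsto\sum_{k\ge1}\langle a_k,z\rangle\in[-\infty,\infty),\qquad z\in K,\tag{3.2}$$
*is unbounded below on $\{z\in K:\|z\|\le1\}$.*

*Proof.* Let $Y$ be the closed linear span of $Q$. We claim that for all $\varepsilon,M>0$ there are $a\in E^*$ and a unit vector $z\in K$ with
$$\sup_Qa\le\varepsilon,\qquad\langle a,z\rangle\le-M.\tag{3.3}$$

*Case 1.* $\overline K\ne Y$. Separation gives a functional which is nonpositive on $K$ and does not vanish on $Y$. It is negative somewhere on $K$, and a large multiple satisfies (3.3).

*Case 2.* $\overline K=Y$. Choose $y\in Y\setminus Q$ with $\|y\|<\varepsilon/M$. Separation gives $a$ with $\sup_Qa<\langle a,y\rangle=\varepsilon$. Any unit vector $z\in K$ close enough to $-y/\|y\|$ satisfies (3.3).

Now choose $(a_k,z_k)$ inductively from (3.3). If $z_j\in\lambda_jQ$ for $j<k$, with $\lambda_j>0$, use
$$\varepsilon=\frac{8^{-k}}{\max\{1,\lambda_1,\dots,\lambda_{k-1}\}},\qquad M=k+\sum_{j<k}\|a_j\|.$$
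The positive terms in (3.2) are summable at each point of $K$, so the sum is well defined. At $z_k$ it is at most $1-k$. □

We next turn this series into a convex function which is singular at one point only. The use of factors decreasing to $1$ to make a supremum locally finite is borrowed from polyhedral renorming; see, for example, [14].

**Lemma 3.2.** *Let $\varphi\in\Gamma(E)$ satisfy $\varphi\ge\varphi(0)=0$. Let $d\in\operatorname{dom}\varphi$ be nonzero, with $d/2\notin\operatorname{ri}\operatorname{dom}\varphi$. Put*
$$P=\mathbb R_+\operatorname{dom}\varphi,\qquad B_\lambda=\{z:\|z\|\le\lambda,\ \varphi(z)\le\lambda\}\quad(\lambda\ge1).$$
*There is $\psi\in\Gamma(E)$ with $\psi(0)=0$ and $\psi\ge\|\cdot\|$ which has the following properties.*

(a) *The restriction of $\psi$ to each $B_\lambda$ is bounded and continuous.*

(b) *For all $\lambda\ge1$ and $\delta>0$, the function $\psi$ agrees on $\{z\in B_\lambda:\|z\|\ge\delta\}$ with a Lipschitz convex function on $E$.*

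(c) *If $s:E\to\mathbb R$ is continuous and sublinear, then no $u\in E^*$ satisfies $u\le\psi'(0;\cdot)+s$ on $P$ with equality at $d$.*

*Proof.* By convexity, $B_\lambda\subset\lambda B_1$. The set $Q=B_1+[-d,d]$ is closed and convex, and
$$K:=\mathbb R_+Q=P+\mathbb Rd=\mathbb R_+(\operatorname{dom}\varphi-d/2).$$
If $0\in\operatorname{ri}Q$, then $K$ would be a closed subspace containing $\operatorname{dom}\varphi$. The point $d/2$ would be an algebraic interior point, and hence an interior point, of $\operatorname{dom}\varphi$ in $K$. This is excluded, so Lemma 3.1 applies.

Since $|\langle a_k,d\rangle|\le8^{-k}$, we can choose $a_0\in E^*$ such that $\ell(z)=\sum_{k\ge0}\langle a_k,z\rangle$ satisfies $\ell(d)=1$. The function $\ell$ is still unbounded below on the unit ball of $K$. For $n\ge0$ and $z\in E$, define
$$q_n(z)=\Big(\sum_{k=0}^n\langle a_k,z\rangle\Big)^++\|z\|,\qquad p_n=(1+2^{-n})q_n-4^{-n},\qquad\psi=\sup_{n\ge0}p_n.\tag{3.4}$$
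Each $p_n$ is convex and Lipschitz. Also $\psi(0)=0$ and $\psi\ge\|\cdot\|$, so $\psi\in\Gamma(E)$.

On $B_\lambda\subset\lambda Q$ we have $q_{n+1}\le q_n+\lambda8^{-n-1}$. Therefore, for $z\in B_\lambda$,
$$\begin{aligned}p_{n+1}(z)-p_n(z)&=(1+2^{-n-1})\big(q_{n+1}(z)-q_n(z)\big)-2^{-n-1}q_n(z)+\tfrac34\,4^{-n}\\&\le\lambda8^{-n}+4^{-n}-2^{-n-1}\|z\|.\end{aligned}\tag{3.5}$$
It follows that $\max_{n\le N}p_n\to\psi$ uniformly on $B_\lambda$, which proves (a). If $\|z\|\ge\delta$, the last expression in (3.5) is negative for all $n\ge N$, where $N$ depends only on $\lambda$ and $\delta$. Then $\psi(z)=\max_{n\le N}p_n(z)$, which proves (b).

For (c), we first show that
$$\psi'(0;z)=\ell(z)^++\|z\|\quad\forall z\in P.\tag{3.6}$$
Denote the right side by $q(z)$, so that $q_n(z)\to q(z)$. For $t>0$ we have $\psi(tz)\ge\lim_np_n(tz)=tq(z)$. Given $\gamma>q(z)$, choose $N$ with $(1+2^{-n})q_n(z)\le\gamma$ for $n>N$. For small $t>0$, the finitely many numbers $p_n(tz)$ with $n\le N$ are negative. Hence $\psi(tz)\le t\gamma$, and (3.6) follows.

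Suppose that $u$ and $s$ violate (c), and let $z\in K$. For large $t$ we have $z+td\in P$, so
$$\langle u,z\rangle+t\big(1+\|d\|+s(d)\big)\le(\ell(z)+t)^++\|z\|+t\|d\|+s(z)+ts(d).$$
Equivalently,
$$\langle u,z\rangle-\|z\|-s(z)\le\max\{\ell(z),-t\}.$$
Letting $t\to\infty$ shows that $\ell$ is bounded below on the unit ball of $K$, a contradiction. □

**Proposition 3.3.** *Let $\varphi\in\Gamma(E)$, and suppose that $C=D(\partial\varphi)$ is convex. If $x,w\in C$ are distinct and $(x+w)/2\notin\operatorname{ri}C$, then there is $f\in\Gamma(E)$ such that $D(\partial f)=C$ and $\partial f$ is not exact at $(x,w)$.*

*Proof.* After a translation and the subtraction of a continuous affine function, we may assume that $x=0$ and $\varphi\ge\varphi(0)=0$. Let $Y$ be the closed linear span of $\operatorname{dom}\varphi$. If $w/2\in\operatorname{ri}\operatorname{dom}\varphi$, then $\varphi|_Y$ would be continuous, and so subdifferentiable, near $w/2$. Extending its subgradients to $E$ would give $w/2\in\operatorname{ri}C$. Thus Lemma 3.2 applies with $d=w$. Put
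$$f=\varphi^2+\psi.\tag{3.7}$$
Then $f\in\Gamma(E)$, $\operatorname{dom}f=\operatorname{dom}\varphi$, and $0\in\partial f(0)$.

Let $z\in\operatorname{dom}\varphi$ be nonzero. Take $\lambda>\max\{1,\|z\|,\varphi(z)\}$ and $\delta=\|z\|/2$, and let $g$ be the Lipschitz function given by Lemma 3.2(b). The convex functions $f$ and $\varphi^2+g$ have the same domain, and they agree on an initial part of every segment in that domain starting at $z$. Hence
$$\partial f(z)=\partial(\varphi^2+g)(z)=\partial(\varphi^2)(z)+\partial g(z).$$
If $\varphi(z)>0$, comparison of directional derivatives gives $\partial(\varphi^2)(z)=2\varphi(z)\partial\varphi(z)$. Here we use that $\varphi$ is continuous on segments in its domain. If $\varphi(z)=0$, both $\partial(\varphi^2)(z)$ and $\partial\varphi(z)$ contain $0$. Since $\partial g(z)\ne\varnothing$, we conclude that $D(\partial f)=C$.

Finally, $0\le\varphi(tz)^2\le t^2\varphi(z)^2$ for $z\in\operatorname{dom}\varphi$ and $0<t\le1$. Thus $f'(0;\cdot)=\psi'(0;\cdot)$ on $P$. By Lemma 3.2(c) with $s=0$, no $u\in\partial f(0)$ satisfies $\langle u,w\rangle=f'(0;w)$. □

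The main theorem now follows.

**Theorem 3.4.** *Let $C$ be a nonempty closed convex subset of a real Banach space $E$ or, more generally, a convex set of the form $D(\partial\varphi)$ with $\varphi\in\Gamma(E)$. The following are equivalent:*

(a) *every maximal monotone operator with domain $C$ is pseudomonotone;*

(b) *every subdifferential $\partial f$ with $f\in\Gamma(E)$ and $D(\partial f)=C$ is pseudomonotone;*

(c) *$C$ is rotund.*

*Proof.* A nonempty closed convex set is the domain of $\partial\iota_C$, so it suffices to treat the general case. Clearly (a) implies (b). Propositions 2.3 and 3.3 show that (b) implies (c). Since exactness at $(x,x)$ is trivial, Propositions 2.3 and 2.4(b) show that (c) implies (a). □

*Remark 3.5.* The closed unit ball of $E$ has property (a) exactly when $E$ is strictly convex. A nonempty polyhedron in $\mathbb R^n$ has it exactly when it is affine or has dimension at most one. The property fails for infinite-dimensional compact convex sets and for the positive cone of $L^p(0,1)$, $1\le p<\infty$, since these have empty relative interior. For the same reason, it fails for the domain of any unbounded nonnegative self-adjoint operator in a Hilbert space.

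When $\operatorname{ri}C=\varnothing$, Proposition 3.3 allows a failure at any given point of $C$. If $C$ is closed, however, a single operator can fail only on a small set.

**Theorem 3.6.** *Let $C\subset E$ be nonempty, closed, and convex.*

(a) *If $T$ is maximal monotone with domain $C$, then $\Sigma(T)$ is contained in $F(C)$ and is nowhere dense in $C$.*

(b) *If $S\subset F(C)$ is a finite or countable $G_\delta$ subset of $E$, then there is $f\in\Gamma(E)$ such that $\operatorname{dom}f=D(\partial f)=C$, the restriction $f|_C$ is continuous, and $\Sigma(\partial f)=S$.*

*Proof.* (a) The inclusion follows from Propositions 2.3 and 2.4(b). Let
$$C_n=\{x\in C:\ \|u\|\le n\text{ for some }u\in Tx\}.$$
These sets cover $C$, and they are closed by weak$^*$ compactness and maximality. By Baire's theorem, the union of their interiors in the metric space $C$ is open and dense in $C$. At each point $x$ of this union, Proposition 2.4(a) applies for every $w\in C$.

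(b) If $S$ is empty, take $f=\iota_C$. Otherwise list its points without repetition as $x_1,x_2,\ldots$, and write $S=\bigcap_jG_j$ with $G_j$ open and decreasing. Choose an open ball $U_j\subset G_j$, with center $x_j$ and radius $\delta_j$, which contains none of $x_1,\dots,x_{j-1}$. Every point of $E$ lies in only finitely many $U_j$.

Choose $y_j\in C\setminus\{x_j\}$ with $(x_j+y_j)/2\notin\operatorname{ri}C$. Apply Lemma 3.2 to $\iota_{C-x_j}$ and $d=y_j-x_j$, and translate back to obtain $\psi_j$. By parts (a) and (b) of that lemma, there is $L_j\ge1$ such that $\psi_j\le L_j$ on $\{z\in C:\|z\|\le j\}$, and such that $\psi_j$ agrees with an $L_j$-Lipschitz convex function on
$$\{z\in C:\|z\|\le j,\ \|z-x_j\|\ge\delta_j/2\}.$$
Put
$$f=\iota_C+\sum_j\varepsilon_j\psi_j,\qquad\varepsilon_j=2^{-j}/L_j.\tag{3.8}$$
The series converges uniformly on bounded subsets of $C$. Hence $f|_C$ is finite and continuous, and $f\in\Gamma(E)$.

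Fix $z\in C$, and put $P_z=\mathbb R_+(C-z)$. By monotone convergence of difference quotients, (3.8) may be differentiated term by term at $z$ in every direction of $P_z$. Whenever $x_j\ne z$, the function $\psi_j$ agrees near $z$ in $C$ with a Lipschitz convex function on $E$. The Lipschitz constant can be taken to be $L_j$ for all but finitely many $j$. Consequently there is a continuous sublinear function $s$ on $E$ with
$$\sum_{j:\,x_j\ne z}\varepsilon_j\psi_j'(z;\cdot)=s\quad\text{on }P_z.$$

If $z\notin S$, then $f'(z;\cdot)=s$ on $P_z$. For each $w\in C$, the Hahn–Banach theorem gives $u\in E^*$ with $u\le s$ and equality at $w-z$. Thus $u\in\partial f(z)$ and $\langle u,w-z\rangle=f'(z;w-z)$.

If $z=x_i$, then $f'(z;\cdot)=\varepsilon_i\psi_i'(z;\cdot)+s\ge s$ on $P_z$, so again $\partial f(z)\ne\varnothing$. Lemma 3.2(c), applied to $s/\varepsilon_i$, shows that no subgradient attains $f'(x_i;y_i-x_i)$.

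Hence $D(\partial f)=C$, and $\Sigma(\partial f)=S$ by Proposition 2.3. □

*Remark 3.7.* Let $C$ be closed, convex, and separable, with $\operatorname{ri}C=\varnothing$. Then every nonempty closed nowhere dense subset $Z$ of $C$ lies in the closure of an exceptional set. Indeed, take a sequence $z_j\in Z$ which clusters at every point of $Z$, and choose $x_j\in C\setminus Z$ with $\|x_j-z_j\|<1/j$. The set $\{x_j\}$ is discrete, hence $G_\delta$, and Theorem 3.6(b) applies.

*Example 3.8.* Closedness cannot be omitted from Theorem 3.6(a). Let $C_0$ be the closed upper half-plane, and let $f_0$ be the function (3.7) for $\varphi=\iota_{C_0}$, $x=0$, and $w=(1,0)$. On the Hilbert space $\ell^2(\mathbb R^2)$, put $f(z)=\sum_jf_0(z_j)$. The subgradients of $f$ at $z$ are the square-summable sequences with $u_j\in\partial f_0(z_j)$.

Since $f_0\ge\|\cdot\|$ and $f_0(0)=0$, we have $0\in\partial f_0(0)$, while $\|u_j\|\ge1$ whenever $z_j\ne0$. So $D(\partial f)$ is the convex set of finitely supported sequences in $C_0$. Each such sequence has a zero coordinate, and exactness fails in the direction $(1,0)$ of that coordinate. Thus $\partial f$ is pseudomonotone at no point of its domain.

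## 4. Application

We return to GVI$(T,\Omega)$, whose solutions are the zeros of $T+N_\Omega$. Pseudomonotonicity can be expressed through feasible sets of dimension at most one.

**Proposition 4.1.** *A maximal monotone operator $T$ with convex domain is pseudomonotone if and only if $T+N_L$ is maximal monotone for every segment $L=[x,w]\subset D(T)$.*

*Proof.* Suppose that $T+N_L$ is maximal. Choose $h\in E^*$ with $\langle h,w-x\rangle=\tau(x,w)$. By (2.3), the pair $(x,h)$ is monotonically related to $G(T+N_L)$. Hence $h=u+\nu$ with $u\in Tx$ and $\langle\nu,w-x\rangle\le0$. Thus $T$ is exact at $(x,w)$, and Proposition 2.3 applies.

Conversely, let $T$ be pseudomonotone, and let $(z,h)$ be monotonically related to $G(T+N_L)$. Since the values of $N_L$ are cones, $(z,0)$ is monotonically related to $G(N_L)$. So $z\in L$. For either endpoint $e$ of $L$, we have $\tau(z,e)\ge\langle h,e-z\rangle$, and exactness gives $u_e\in Tz$ with $\langle u_e-h,e-z\rangle\ge0$.

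If $z$ is an endpoint and $e$ is the other one, then $h-u_e\in N_L(z)$. Otherwise some convex combination $u\in Tz$ of $u_x$ and $u_w$ satisfies $\langle u-h,w-x\rangle=0$. In both cases $h\in(T+N_L)z$. □

**Theorem 4.2.** *A nonempty closed convex set $C\subset E$ is rotund if and only if GVI$(T,\Omega)$ has a solution for every maximal monotone $T$ with domain $C$ and every nonempty weakly compact convex $\Omega\subset C$.*

*Proof.* Let $C$ be rotund. The case of a singleton $\Omega$ is trivial. Otherwise $\Omega$ meets $\operatorname{ri}C$, so $\mathbb R_+(C-\Omega)$ is the closed linear span of $C-C$. By Propositions 2.5 and 2.6, $T+N_\Omega$ is maximal monotone and has a zero.

If $C$ is not rotund, take $f,x,w$ from Proposition 3.3. Subtracting a continuous linear functional, we may assume that $f'(x;w-x)=0$. Then $x$ minimizes $f$ on $\Omega=[x,w]$. If $y\in\Omega$ and $u\in\partial f(y)$ solved GVI$(\partial f,\Omega)$, we would have
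$$f(x)\ge f(y)+\langle u,x-y\rangle\ge f(y)\ge f(x).$$
Equality throughout gives $u\in\partial f(x)$ and $\langle u,w-x\rangle=\langle u,w-y\rangle\ge0$. This contradicts the failure of exactness at $(x,w)$. □

Thus pseudomonotonicity and solvability are automatic on the same closed convex domains. For an individual operator, pseudomonotonicity is only the first member of a strict hierarchy indexed by the dimension of the feasible set.

**Theorem 4.3.** *Let $m\ge1$ and $C=\mathbb R^m\times[0,\infty)$. There is $f\in\Gamma(\mathbb R^{m+1})$ with $D(\partial f)=C$ such that*

(a) *$\partial f+N_\Omega$ is maximal monotone for every nonempty closed convex $\Omega\subset C$ of dimension different from $m$;*

(b) *GVI$(\partial f,\Delta)$ has no solution for some $m$-dimensional simplex $\Delta\subset C$.*

*If $m\ge2$, then $\partial f$ satisfies $(\mathrm H_2)$.*

*Proof.* Call a vector of $\mathbb R^m$ *positive* if it is nonzero and its first nonzero coordinate is positive. Define recursively $\theta_1(u)=u_1$ and, where $\theta_i(u)\ge0$, put $\theta_{i+1}(u)=u_{i+1}+\sqrt{\theta_i(u)}$. These functions are continuous and concave on their domains, so
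$$U=\{u\in[-1,1]^m:\theta_1(u)\ge0,\dots,\theta_m(u)\ge0\}$$
is compact and convex. It contains $0$, and its other elements are positive. If $u$ is positive with first nonzero coordinate $u_i$, then $\theta_j(tu)\sim(tu_i)^{2^{i-j}}$ for $j\ge i$ as $t\downarrow0$. Hence $tu\in U$ for small $t>0$. In particular, every line through $0$ meets $U\setminus\{0\}$.

Let $\sigma$ be the support function of $U$, let $\rho(u)=\operatorname{dist}(u,U)$, and put $g(a)=\sigma(a)+\|a\|^2/2$. Then $g^*=\rho^2/2$, the origin is the only minimizer of $g$, and $\partial g(0)=U$.

For integers $k\ge0$, put $c_k=(k^{m+1},k^m,\dots,k^2)$. Define $\gamma:\mathbb R^m\setminus\{0\}\to[0,\infty)$ by
$$\gamma(u)=\sup_{k\ge0}\big(k-\langle u,c_k\rangle\big)\quad(u\in U\setminus\{0\}),\qquad\gamma(u)=\frac1{\rho(u)}\quad(u\notin U).$$
The supremum is finite because $u$ is positive. Let $f=\infty$ off $C$, and put
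$$f(a,b)=\sup_{u\ne0}\big\{\langle u,a\rangle-\tfrac12\rho(u)^2-\gamma(u)b\big\},\qquad b\ge0.\tag{4.1}$$
Then $f\in\Gamma(\mathbb R^{m+1})$ and $f(a,b)\le f(a,0)=g(a)$ on $C$. Moreover,
$$u\in\partial g(a)\setminus\{0\}\ \Longrightarrow\ (u,-\gamma(u))\in\partial f(a,0).\tag{4.2}$$
Every $\partial g(a)$ has a nonzero element, and $f$ is subdifferentiable in the interior of $C$. So $D(\partial f)=C$.

(a) If $\Omega$ meets the interior of $C$, use Proposition 2.5. Otherwise $\Omega=\Omega'\times\{0\}$ with $\dim\Omega'<m$. For $a\in\Omega'$,
$$\partial(f+\iota_\Omega)(a,0)=\big(\partial g(a)+N_{\Omega'}(a)\big)\times\mathbb R.\tag{4.3}$$
Deleting $0$ from $\partial g(a)$ does not change the right side. Indeed, $0\in\partial g(a)$ forces $a=0$. Some $u'\in U\setminus\{0\}$ is then orthogonal to $\Omega'$, and $u'+N_{\Omega'}(0)=N_{\Omega'}(0)$. Thus (4.2) and (4.3) give $\partial f+N_\Omega=\partial(f+\iota_\Omega)$, which is maximal monotone.

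(b) Fix $k$, and consider (4.1) at $(a,b)=(-tc_k,t)$ with $t>0$. Each term with $u\in U\setminus\{0\}$ is at most $-kt$. A term with $u\notin U$ and $\rho=\rho(u)$ is at most
$$t\sigma(-c_k)+\Big(t\rho\|c_k\|-\frac{\rho^2}4\Big)-\Big(\frac{\rho^2}4+\frac t\rho\Big)\le t\sigma(-c_k)+t^2\|c_k\|^2-\frac{t^{2/3}}4.$$
So $f(-tc_k,t)\le-kt$ for small $t>0$. A subgradient $(0,\beta)$ at the origin would therefore satisfy $\beta\le-k$ for all $k$, which is impossible.

Now let $\Delta=\Delta'\times\{0\}$, where $\Delta'\subset\mathbb R^m$ is a simplex with $0$ in its interior. A solution of GVI$(\partial f,\Delta)$ minimizes $f$ on $\Delta$, so it must be the origin. Its associated subgradient must have the form $(0,\beta)$. Hence there is no solution.

The last assertion follows from (a), Proposition 4.1, and the paramonotonicity of subdifferentials. □

*Remark 4.4.* For $m=2$ we obtain an operator on $\mathbb R^3$ which satisfies $(\mathrm H_2)$ and has an unsolvable variational inequality on a triangle in its domain. The dimension three is minimal. In dimension at most two, a nonempty compact convex subset of the domain is a point or a segment, or it has interior points. Under $(\mathrm H_2)$, Propositions 4.1, 2.5, and 2.6 then give a solution.

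*Remark 4.5.* By Theorem 3.4, hypothesis $(\mathrm H_2)$ in [1, Theorem 4.1] excludes some convex functions for every closed convex domain which is not rotund. The convergence proof can be adjusted to admit them. There $D(T)\subset\Omega$, and $(\mathrm H_2)$ serves only to identify a weak limit $x^*$ of a subsequence $y_{n_i}$. Inequality (3.21) of [1] gives $\limsup_i\langle v_{n_i},y_{n_i}-y\rangle\le0$ for all $y\in\Omega$, where $v_{n_i}\in Ty_{n_i}$. Monotonicity yields $\langle v,x^*-y\rangle\le0$ for every $(y,v)\in G(T)$, and maximality gives $0\in Tx^*$.
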